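# Calmness and superlinear convergence for semismooth and semialgebraic mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations, inequalities and inclusions in $\mathbb R^n$ whose solutions need not be isolated. If the Lipschitzian residual is semismooth at the solutions, calmness is the only regularity condition needed for local superlinear convergence of a Newton-type method. Strong semismoothness gives quadratic convergence. The method is safeguarded by a search, which is called finitely often and whose cost is in general exponential in $n$.

For calm semialgebraic problems, the number of searches is uniformly bounded, and $O(\log\log(1/\varepsilon))$ iterations reduce the residual by the factor $\varepsilon$. The constants depend only on the dimension, the calmness constant, and the number and degrees of the defining polynomials. The main tool is a form of semismoothness which is uniform in the base point. For semidefinite programs with an error bound for the Douglas–Rachford residual, the whole cost is polynomial in the matrix size, the error bound constant and $\log\log(1/\varepsilon)$. For general calm Lipschitz functions, no deterministic local method converges faster than linearly.

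**Key words.** calmness, error bounds, generalized equations, semismooth Newton method, non-isolated solutions, o-minimal structures, semidefinite programs.

**Mathematics Subject Classification 2020.** 49J52, 49J53, 49M15, 14P10, 90C22, 65Y20.

## 1 Introduction

Heerda and Kummer [11] reduced calmness of a closed multifunction to calmness of one Lipschitz inequality. Following [13], they characterized the latter by the existence of steps which reduce the residual by a fixed factor and whose length is proportional to the residual. For a maximum of $C^1$ functions, they compute such steps from linear inequalities and obtain linear convergence. For a general Lipschitz function, their theorem does not say how to find the steps. They also observe that the known criteria in terms of generalized derivatives are not necessary for calmness [11, Remark 3].

We ask how much a method based on generalized derivatives can nevertheless gain from calmness. We work with the problem

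$$(1.1)\qquad \text{Find } x\in\mathbb R^n \text{ with } \phi(x)=0,\qquad \phi:\mathbb R^n\to[0,\infty) \text{ Lipschitz with rank } 1 .$$

Its solution set is $Z$. Norms are Euclidean, $B$ is the closed unit ball, $\operatorname{dist}(x,\emptyset)=\infty$, and $\partial$ denotes Clarke's subdifferential or generalized Jacobian [5]. A *cut* at $y$ is an affine function
$$\ell(x)=\phi(y)+\langle v,x-y\rangle,\qquad v\in\partial\phi(y).$$
Notice that $\|v\|\le1$. An *evaluation* at $y$ provides $\phi(y)$ and one cut. The error of the cuts at a point $\xi$ and a scale $r>0$ is
$$e(\xi,r)=\frac1r\,\sup\{\,|\ell(\xi)-\phi(\xi)|\ \mid\ \ell \text{ is a cut at some } y \text{ with } \|y-\xi\|<r\,\}.$$

**Definition 1.** Problem (1.1) is *calm* at $x^0\in Z$ with rank $\kappa\ge1$ if, for all $x$ near $x^0$,

$$(1.2)\qquad \operatorname{dist}(x,Z)\le\kappa\,\phi(x).$$

The function $\phi$ is *semismooth* at $\xi$ if $e(\xi,r)\to0$ as $r\downarrow0$, and *strongly semismooth* at $\xi$ if $e(\xi,r)=O(r)$. Directional differentiability is not required. ◇

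**Remark 1.** The following problems have the form (1.1).

(i) Let $S:\mathbb R^d\rightrightarrows\mathbb R^n$ have a closed graph containing $(p^0,x^0)$, and put

$$(1.3)\qquad \phi(x)=\operatorname{dist}((p^0,x),\operatorname{gph}S).$$

Then $Z=S(p^0)$. By [11, Lemma 4.1], $S$ is calm at $(p^0,x^0)$ in the usual sense if and only if (1.2) holds near $x^0$ for some $\kappa$. An evaluation needs one projection onto the graph. Indeed, let $\phi(y)>0$ and let $(p',x')\in\operatorname{gph}S$ be nearest to $(p^0,y)$. The function $\|(p^0,\cdot)-(p',x')\|$ is smooth near $y$ and touches $\phi$ from above at $y$. Hence $(y-x')/\phi(y)\in\partial\phi(y)$.

(ii) For an equation $F(x)=0$ with Lipschitz rank 1, put $\phi=\|F\|$. By the chain rule [5, Theorem 2.6.6], $G^TF(y)/\phi(y)\in\partial\phi(y)$ if $G\in\partial F(y)$ and $\phi(y)>0$. The same rule yields, for $\xi\in Z$,

$$(1.4)\qquad r\,e(\xi,r)\le\sup\{\,\|F(y)+G(\xi-y)\|\ \mid\ \|y-\xi\|<r,\ G\in\partial F(y)\,\}.$$

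So $\phi$ inherits (strong) semismoothness from $F$ at the solutions.

(iii) For an inequality $g(x)\le0$ with Lipschitz rank 1, put $\phi=\max\{g,0\}$.

Data which are Lipschitz only on a ball around $x^0$ are scaled and composed with the projection onto this ball. ◇

In section 4 we define a method ALG($K$), where $K$ is an estimate of $\kappa$. Each iteration uses at most $n$ cuts. If they give no sufficient progress, it calls a *search* for a step of the kind considered in [11]. Our results are the following.

- If (1.1) is calm at $x^0$ with rank $\kappa\le K$, and $\phi$ is semismooth at the solutions near $x^0$, then the method converges locally Q-superlinearly and makes finitely many searches. Strong semismoothness gives Q-quadratic convergence (Theorem 4.3). Nothing is assumed about the shape of $Z$.
- If, in addition, $\phi$ is semialgebraic, then at most $C\ln(2K)$ searches occur, and
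$$C\,\big(K^n\ln(2K)+\ln\ln(1/\varepsilon)\big)$$
evaluations reduce the residual by the factor $\varepsilon\le1/3$. Here $C$ depends only on $n$ and on the number and degrees of the polynomials which define $\phi$ (Theorem 4.5). This covers every calm closed semialgebraic multifunction, given a projection onto its graph (Corollary 4.6).
- For semidefinite programs whose Douglas–Rachford residual satisfies (1.2) on a suitable ball, the cost is polynomial in the matrix size, $\kappa$ and $\ln\ln(1/\varepsilon)$ (Theorem 4.8).
- For deterministic local methods and fixed $n$, the power $K^n$ cannot be lowered. For general Lipschitz functions, this cost has to be paid again each time the residual drops by a factor of order $K$ (Theorem 5.1).

Section 2 relates these statements to earlier work. Section 3 shows that, for semialgebraic and more generally for definable functions, $e(\xi,\cdot)$ is small outside a bounded number of scales, uniformly in $\xi$. All results are finite-dimensional. For general semialgebraic problems we do not estimate $C$.

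## 2 Comments in view of Newton's method and non-isolated solutions

The convergence theorems of Kummer [14] and Qi and Sun [17] combine semismoothness at one solution with uniform invertibility of the generalized derivatives. The solution is then isolated. The convergence theory of the semismooth* method for inclusions [10] also concerns isolated solutions.

For smooth equations, calmness can replace invertibility [21]; see [9] for generalized equations. Nonsmooth problems with non-isolated solutions are treated by the LP-Newton method [8] and by the SuperPolyak method of Charisopoulos and Davis [3]. Besides calmness, both assume that the linearizations are good uniformly around $x^0$. In [3], this is semismoothness *along the whole solution set*. For semialgebraic functions, that property is automatic at isolated solutions, but not in general. For composite optimization, [12] combines the error bound with strict complementarity.

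When applied to (1.1), the hypotheses of [3, 8] imply that, for some $c>0$ and the cuts $\ell$ used at $x$,

$$(2.1)\qquad \min\{\,|\ell(y)|\ \mid\ \|y-x\|\le c\,\phi(x)\,\}=o(\phi(x))\qquad\text{as } x\to x^0,\ x\notin Z.$$

Calmness does not imply (2.1), even in the semialgebraic case.

**Example 1.** Near $x^0=0\in\mathbb R^2$, let
$$\phi(s,t)=\tfrac12\min\{\,\max\{s^2,|t|\},\ |t-3s^2|\,\}.$$
The set $Z$ is the parabola $t=3s^2$, and $\operatorname{dist}((s,t),Z)\le|t-3s^2|\le8\phi(s,t)$. Near a point $x=(s,0)$ with $s\ne0$, we have $\phi=s^2/2$, with gradient $(s,0)$. So the minimum in (2.1) equals $(1-c|s|)\phi(x)$ for small $|s|$. Projection onto the zero set of the cut leads from $(s,0)$ to $(s/2,0)$, which gives only linear convergence. The usual criterion for calmness, that the subgradients stay away from zero outside $Z$, fails as well. ◇

The inner loop of our method uses the successive projections onto cuts from [3], where they are also combined with a fallback method. The acceptance rule and the analysis are different. We compare the iterates with *their own limit* $\xi$, instead of the nearest solution. The acceptance rule guarantees that $\xi$, which is known only afterwards, lies well inside the last trust region of each iteration. Semismoothness is then needed at the single point $\xi$.

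Since $\xi$ varies with the starting point, uniform bounds need more than the pointwise semismoothness of definable functions proved in [2]. This is the purpose of the next section. Its proof follows an extremal definable curve, as in [2] and in the length estimates of [6]. Counting the scales at which an object is not conical is an idea from geometric analysis; see [4].

Renegar [18] obtained $\log\log(1/\varepsilon)$ bounds for semialgebraic problems by algebraic algorithms. These need no calmness, but they work with the defining polynomials. Our method uses evaluations only. For optimal rates under error bounds in convex problems of unrestricted dimension, we refer to [20].

## 3 Linearization errors at all scales

### 3.1 Definable sets

*Definable* means definable in a fixed o-minimal structure on the real field. A family of sets or functions is definable if it is definable jointly with its finite-dimensional parameter. We use the following standard facts [7].

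(D1) First-order formulas in definable sets describe definable sets.

(D2) A definable family of nonempty sets has a definable selection.

(D3) For a definable family of maps $u_\tau:I_\tau\to\mathbb R^d$ with $I_\tau\subset\mathbb R$, there is some $N$ with this property: each $I_\tau$ is a disjoint union of at most $N$ points and open intervals, and on each of the intervals all coordinates of $u_\tau$ are $C^1$ and monotone.

The structure is *polynomially bounded* if each definable function of one variable is $O(t^q)$ as $t\to\infty$, for some $q$. The semialgebraic sets and the globally subanalytic sets form such structures.

**Definition 2.** A set $E\subset(0,\infty)$ is *$(N,T)$-thin* if it is covered by at most $N$ intervals $[\alpha,\beta]$ with $0<\alpha\le\beta\le T\alpha$. ◇

Let $A\subset\mathbb R^d$ be closed, and let $\hat N_A(w)$ be its Fréchet normal cone at $w$. For $w^0\in\mathbb R^d$ and $r>0$ put
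$$\theta(r)=\frac1r\sup\{\,|\langle\nu,w-w^0\rangle|\ \mid\ w\in A,\ \|w-w^0\|=r,\ \nu\in\hat N_A(w)\cap B\,\}\in[0,1],$$
where $\sup\emptyset=0$. For $w^0\in A$, the condition $\theta(r)\to0$ as $r\downarrow0$ is the semismooth* property of [10].

**Theorem 3.1.** *For each definable family of closed sets $A\subset\mathbb R^d$, there are constants $C,N$ and a function $T:(0,\frac12]\to[1,\infty)$ such that, for all members $A$ and all $w^0\in\mathbb R^d$,*

$$(3.1)\qquad \int_0^\infty\theta(r)\,\frac{dr}r\le C,$$

*and the set $E(\eta)=\{r\mid\theta(r)>\eta\}$ is $(N,T(\eta))$-thin for all $\eta\in(0,\frac12]$. In a polynomially bounded structure, one can take $T(\eta)=\eta^{-q}$ with some $q\ge1$.* ◇

*Proof.* By (D1), $\theta$ is definable jointly in the parameter of $A$, in $w^0$ and in $r$. Wherever $\theta(r)>0$, use (D2) to select $w(r)\in A$ and $\nu(r)\in\hat N_A(w(r))\cap B$, definably in all these variables, such that
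$$w(r)=w^0+r\,u(r),\qquad\|u(r)\|=1,\qquad|\langle\nu(r),u(r)\rangle|\ge\tfrac12\theta(r).$$
Apply (D3) to $u$, and let $N_1$ be the resulting bound. On each of the open intervals, $w(\cdot)$ is a $C^1$ curve in $A$. Both $w'(r)$ and $-w'(r)$ are tangent to $A$, so $\langle\nu(r),w'(r)\rangle=0$. Since $w'=u+ru'$, we obtain
$$\frac{\theta(r)}{2r}\le|\langle\nu(r),u'(r)\rangle|\le\sum_{i=1}^d|u_i'(r)| .$$
Each $u_i$ is monotone on the interval and has values in $[-1,1]$. Integration gives (3.1) with $C=4dN_1$.

By (D3), the number of connected components of $E(\eta)$ is bounded by some $N$, independently of $A$, $w^0$ and $\eta$. Let $T(\eta)$ be the supremum of $1$ and of all ratios $s/r$ such that $[r,s]\subset E(\eta)$ for some $A$ and $w^0$. By (3.1), $T(\eta)\le\exp(C/\eta)<\infty$. Hence $E(\eta)$ is $(N,T(\eta))$-thin.

The function $T$ is definable and nonincreasing. In a polynomially bounded structure, it therefore satisfies $T(\eta)\le\eta^{-q}$ for small $\eta$. After increasing $q$, this holds on $(0,\frac12]$. □

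### 3.2 Lipschitz functions

**Corollary 3.2.** *For each definable family of functions $\phi:\mathbb R^n\to\mathbb R$ with Lipschitz rank 1, there are $N$ and $T:(0,\frac12]\to[1,\infty)$ such that*
$$\{r>0\mid e(\xi,r)>\eta\}\quad\text{is }(N,T(\eta))\text{-thin}$$
*for all members $\phi$, all $\xi\in\mathbb R^n$ and all $\eta\in(0,\frac12]$. In a polynomially bounded structure, one can take $T(\eta)=\eta^{-q}$ with some $q\ge1$.* ◇

*Proof.* Apply Theorem 3.1 to the graphs, with $w^0=(\xi,\phi(\xi))$, and denote its function by $T_0$.

Let $e(\xi,r)>\eta$. The set $\partial\phi(y)$ is the convex hull of limits of gradients, and the ball in the definition of $e$ is open. So there is a point $y$ of differentiability with $\|y-\xi\|<r$ and
$$|\phi(y)-\phi(\xi)-\langle\nabla\phi(y),y-\xi\rangle|>\eta r .$$
The vector $\nu=\frac12(-\nabla\phi(y),1)\in B$ is a Fréchet normal to the graph at $w=(y,\phi(y))$. For $s=\|w-w^0\|$, we have $0<s<2r$ and $s\,\theta(s)>\eta r/2$. Since $\theta\le1$, this implies
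$$\theta(s)>\eta/4\qquad\text{and}\qquad s/2<r<2s/\eta .$$
Thus the assertion holds with $T(\eta)=4T_0(\eta/4)/\eta$. For the last statement, use $4/\eta\le\eta^{-3}$. □

For fixed $\xi$, the corollary contains the semismoothness theorem of [2]. The radius below which $e(\xi,\cdot)$ stays small is not uniform in $\xi$, as Example 1 shows. Only the number of exceptional dyadic scales is uniformly bounded.

**Remark 2.** (*Subgradient criteria.*) Let $\phi$ be definable, let $x\notin Z$ satisfy (1.2), let $\xi$ be a nearest solution, and put $r=\|x-\xi\|$. Each $v\in\partial\phi(x)$ fulfills
$$r\|v\|\ge\langle v,x-\xi\rangle\ge\phi(x)-2r\,e(\xi,2r).$$
Hence $\|v\|\ge1/(2\kappa)$, unless $e(\xi,2r)>1/(4\kappa)$. The subgradient criterion is therefore necessary for calmness, up to a uniformly thin set of distances from each solution. ◇

### 3.3 The semidefinite cone

For one important map, we obtain explicit constants. Let $\Pi$ be the projection onto the positive semidefinite cone in the space $\mathbb S^m$ of symmetric $m\times m$ matrices, with the Frobenius norm. Sun and Sun [19] proved that $\Pi$ is strongly semismooth. The next lemma shows that the exceptional scales are the moduli of the eigenvalues.

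**Lemma 3.3.** *Let $X,Y\in\mathbb S^m$, $V\in\partial\Pi(Y)$ and $D=\Pi(X)-\Pi(Y)-V(X-Y)$.*

*(i) If all nonzero eigenvalues of $X$ have modulus at least $\gamma>0$, then $\|D\|\le4m^2\|X-Y\|^2/\gamma$.*

*(ii) Let $r>0$, $0<\sigma\le1/m$ and $\|X-Y\|\le r$. If no eigenvalue of $X$ has its modulus in $[\sigma r,r/\sigma]$, then $\|D\|\le18m^2\sigma r$.* ◇

*Proof.* (i) The map $\Pi$ is differentiable exactly at the nonsingular matrices. By taking limits and convex combinations, we may assume that $Y$ is nonsingular and $V$ is the derivative.

Put $\Delta=X-Y$. Choose orthonormal eigenbases with $Xp_i=\lambda_ip_i$ and $Yq_a=\mu_aq_a$. Then

$$(3.2)\qquad q_a^T\Delta p_i=(\lambda_i-\mu_a)\,q_a^Tp_i .$$

Let square brackets denote divided differences of the function $t\mapsto\max\{t,0\}$. Those of first order lie in $[0,1]$. The Daleckii–Krein formula [1, Theorem V.3.3] says that
$$q_a^TV(H)q_b=[\mu_a,\mu_b]\;q_a^THq_b\qquad\forall H\in\mathbb S^m .$$

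First let $\lambda_i\ne0$. By (3.2), $q_a^T(\Pi(X)-\Pi(Y))p_i=[\mu_a,\lambda_i]\,q_a^T\Delta p_i$. Expanding $p_i$ in the basis $(q_b)$ and using (3.2) again, we obtain
$$q_a^TDp_i=\sum_b\big([\mu_a,\lambda_i]-[\mu_a,\mu_b]\big)(q_a^T\Delta q_b)(q_b^Tp_i)=\sum_b[\mu_a,\mu_b,\lambda_i]\,(q_a^T\Delta q_b)(q_b^T\Delta p_i).$$
The second divided difference vanishes if its three nodes have the same sign. Otherwise the extreme nodes differ by at least $|\lambda_i|\ge\gamma$, so its modulus is at most $1/\gamma$. Thus $|q_a^TDp_i|\le\|\Delta q_a\|\,\|\Delta p_i\|/\gamma$, and $\|Dp_i\|\le\|\Delta\|^2/\gamma$.

Now let $\lambda_i=\lambda_j=0$. Since $V(Y)=\Pi(Y)$, we have $D=\Pi(X)-V(X)$. Hence
$$p_j^TDp_i=-\sum_{a,b}[\mu_a,\mu_b]\,(q_a^TXq_b)(q_a^Tp_j)(q_b^Tp_i).$$
With the pseudoinverse $X^\dagger$,
$$|q_a^TXq_b|=|(Xq_a)^TX^\dagger(Xq_b)|\le\|Xq_a\|\,\|Xq_b\|/\gamma .$$
Moreover, (3.2) gives
$$\|Xq_b\|\,|q_b^Tp_i|\le|\mu_b\,q_b^Tp_i|+\|\Delta q_b\|\le2\|\Delta q_b\|,$$
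and the same holds for $p_j$. Because $\sum_b\|\Delta q_b\|\le\sqrt m\,\|\Delta\|$, it follows that $|p_j^TDp_i|\le4m\|\Delta\|^2/\gamma$.

Since $D$ is symmetric, the last bound holds for all its entries in the basis $(p_i)$. This proves (i).

(ii) Form $X'$ from $X$ by replacing the eigenvalues of modulus less than $\sigma r$ by zero. Then $\|X-X'\|\le\sqrt m\,\sigma r\le r$. Replacing $X$ by $X'$ changes $D$ by at most $2\|X-X'\|$. Part (i) applies to $X'$ with $\gamma=r/\sigma$. So $\|D\|\le2\sqrt m\,\sigma r+16m^2\sigma r\le18m^2\sigma r$. □

## 4 Calmness and superlinear convergence

### 4.1 The solution method

Fix $K\ge1$ and a starting point $x^1$. We write $\rho_k=\phi(x^k)$.

**ALG($K$):** Given $x^k$, stop if $\rho_k=0$. Otherwise perform iteration $k$ as follows.

*Newton phase.* Put $z=y^0=x^k$, $H_0=\mathbb R^n$ and $c=2K$. For $j=0,\dots,n-1$:

1. Take any cut $\ell_j$ at $y^j$, and put $H_{j+1}=\{x\in H_j\mid\ell_j(x)=0\}$.
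2. If $\operatorname{dist}(z,H_{j+1})>c\,\phi(z)$, end the phase. Otherwise let $y^{j+1}$ be the projection of $z$ onto $H_{j+1}$.
3. If $\phi(y^{j+1})\le\phi(z)/9$, make a *move*: put $z=y^{j+1}$ and $c=4K$.

Let $z^k$ and $c_k$ be the final values of $z$ and $c$. If a move was made, put $x^{k+1}=z^k$.

*Search.* If no move was made, look for a point $x^{k+1}$ with

$$(4.1)\qquad \|x^{k+1}-x^k\|\le K\rho_k,\qquad\phi(x^{k+1})\le\rho_k/9 .$$

If none is found, stop with *failure*.

The projections in the Newton phase need $O(n^3)$ arithmetic operations in total. Any procedure may be used for the search.

One procedure is always available. Fix a maximal $\frac19$-separated subset $\mathcal W$ of $KB$. By comparing volumes, it has at most $(19K)^n$ elements. The *net search* tests the points $x^k+\rho_kw$ with $w\in\mathcal W$. Since $\phi$ has Lipschitz rank 1,

$$(4.2)\qquad\text{the net search succeeds whenever } \operatorname{dist}(x^k,Z)\le K\rho_k .$$

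A much cheaper search for fixed point problems is given in section 4.4.

### 4.2 Comparison with the limit point

Consider any run of the method. Its *centres* are $x^1$ and all points reached by moves or successful searches, in their order of appearance. Let $\xi$ be the last iterate if the run is finite, and the limit of the centres otherwise. The next two lemmas need neither calmness nor semismoothness.

**Lemma 4.1.** *The point $\xi$ exists, and $\xi\in Z$ unless the run fails. The polygonal path through the centres has length at most $\frac92K\phi(z)$ from any centre $z$ to $\xi$, and at most $\frac52K\rho_k$ from an iterate $x^k$ to $\xi$. Moreover, in each iteration,*

$$(4.3)\qquad\|z^k-\xi\|\le(c_k-\tfrac12K)\,\phi(z^k).\qquad\diamond$$

*Proof.* The step from a centre $z$ to the next one has length at most $4K\phi(z)$ and divides $\phi$ by at least 9. Summing the geometric series gives the statements on $\xi$ and the bound $\frac92K\phi(z)$.

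The step which leaves an iterate $x^k$ has length at most $2K\rho_k$. The rest of the path has length at most $\frac92K\rho_k/9=\frac12K\rho_k$. This gives the bound $\frac52K\rho_k$.

If iteration $k$ makes a move, then $z^k=x^{k+1}$ is an iterate and $c_k=4K$, so (4.3) follows. Otherwise $z^k=x^k$ and $c_k=2K$. Then either $\xi=x^k$, or the next step satisfies (4.1). In both cases $\|x^k-\xi\|\le\frac32K\rho_k$. □

From now on, put
$$M=(162K)^{n+1},\qquad e_k=e(\xi,9K\rho_k).$$

**Lemma 4.2.** *In each iteration,*

$$(4.4)\qquad\phi(z^k)\le M\,\big(\phi(\xi)+e_k\,\rho_k\big).\qquad\diamond$$

*Proof.* Consider a point $y^j$ computed in iteration $k$. If it is a centre, then $\|y^j-\xi\|\le\frac92K\phi(y^j)$. If not, let $z$ be the centre from which it was computed. Then $\phi(z)<9\phi(y^j)$ and $\|y^j-\xi\|\le(4+\frac92)K\phi(z)$. In both cases,

$$(4.5)\qquad\|y^j-\xi\|\le77K\phi(y^j),\qquad\|y^j-\xi\|<9K\rho_k,\qquad\phi(z^k)\le9\phi(y^j).$$

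If $y^n$ is computed, choose a cut $\ell_n$ at $y^n$ for the purpose of this proof. By (4.5), all cuts satisfy
$$|\ell_j(\xi)|\le\delta:=\phi(\xi)+9K\rho_ke_k .$$
Put $a=1+154K$. It suffices to show that $\phi(z^k)\le18a^n\delta$. Assume the contrary. By (4.5), all computed points then fulfill $\phi(y^j)>2a^n\delta$.

Consider the statement

$$(4.6)_j\qquad H_j\ne\emptyset,\qquad\dim H_j=n-j,\qquad\operatorname{dist}(\xi,H_j)\le(a^j-1)\,\delta .$$

It holds for $j=0$. We claim that, if it holds for $j$ and $y^j$ is computed, then $j<n$ and it holds for $j+1$.

Let $\xi'$ be the projection of $\xi$ onto $H_j$. Since $y^j\in H_j$ and $\ell_j$ has Lipschitz rank 1,
$$\|y^j-\xi'\|\le77K\phi(y^j),\qquad|\ell_j(\xi')|\le a^j\delta<\tfrac12\phi(y^j),\qquad\ell_j(y^j)=\phi(y^j).$$
So $\ell_j$ is not constant on $H_j$. Hence $j<n$ and $\dim H_{j+1}=n-j-1$. The cut vanishes at
$$\xi''=\xi'+t\,(y^j-\xi')\in H_j,\qquad t=\frac{-\ell_j(\xi')}{\phi(y^j)-\ell_j(\xi')},\qquad|t|\le\frac{2a^j\delta}{\phi(y^j)} .$$
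Thus $\|\xi''-\xi\|\le(a^j-1)\delta+154Ka^j\delta=(a^{j+1}-1)\delta$, which proves the claim.

It follows that $y^n$ is never computed. The phase therefore ends in step 2 for some $j<n$, with $\operatorname{dist}(z^k,H_{j+1})>c_k\phi(z^k)$. But (4.3) and $(4.6)_{j+1}$ give
$$\operatorname{dist}(z^k,H_{j+1})\le(c_k-\tfrac12K)\,\phi(z^k)+a^n\delta<c_k\,\phi(z^k),$$
a contradiction. □

**Theorem 4.3.** *Let $x^0\in Z$, and use the net search.*

*(i) Problem (1.1) is calm at $x^0$ if and only if there is some $K$ such that ALG($K$) does not fail for any $x^1$ near $x^0$. Under calmness with rank $\kappa$, every $K\ge\kappa$ has this property. The iterates then reach, or converge to, some $\xi\in Z$ with $\|\xi-x^1\|\le\frac52K\phi(x^1)$.*

*(ii) If, in addition, $\phi$ is semismooth at the solutions near $x^0$, then each run with $x^1$ sufficiently near $x^0$ makes finitely many searches. It is finite or satisfies*
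$$\|x^{k+1}-\xi\|=o(\|x^k-\xi\|).$$
*If $e(\xi,r)=O(r^\alpha)$ with $\alpha>0$, then $\|x^{k+1}-\xi\|=O(\|x^k-\xi\|^{1+\alpha})$. In particular, strong semismoothness gives Q-quadratic convergence.* ◇

*Proof.* (i) By Lemma 4.1 and $\phi(x^1)\le\|x^1-x^0\|$, all iterates lie within the distance $(1+\frac52K)\|x^1-x^0\|$ of $x^0$. Under calmness with rank $\kappa\le K$, they satisfy (1.2) if $x^1$ is near $x^0$. Then (4.2) excludes failure.

Conversely, a run without failure gives $\operatorname{dist}(x^1,Z)\le\|x^1-\xi\|\le\frac52K\phi(x^1)$.

(ii) Now $\phi(\xi)=0$, and $e_k\to0$ if the run is infinite. A search occurs only if $z^k=x^k$. By (4.4), this requires $e_k\ge1/M$, so it happens finitely often. Finally,
$$\|x^{k+1}-\xi\|\le\tfrac52K\rho_{k+1}\le\tfrac52K\phi(z^k)\le\tfrac52KM\,e_k\rho_k,\qquad\rho_k\le\|x^k-\xi\| .$$
This yields both rates. □

The proof of (ii) applies to every run without failure, whichever search is used, provided that $\phi$ is semismooth at $\xi$.

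### 4.3 Uniform bounds for definable mappings

In Example 1, searches occur for starting points arbitrarily near $x^0$. So there is no neighborhood in which the Newton phase always succeeds. Thinness of the exceptional scales takes the place of such a neighborhood. Put $\eta_0=(2M)^{-2}$.

**Lemma 4.4.** *Consider any run, and let $N,q\ge1$. Suppose that*

$$(4.7)\qquad\{r\mid e(\xi,r)>\eta\}\ \text{ is }(N,\eta^{-q})\text{-thin}$$

*for $\eta=\eta_0$. Then the run makes at most $3Nq\ln(2M)$ searches.*

*If (4.7) holds for all $\eta\in(0,\eta_0]$, and $0<\varepsilon\le\frac13$, then the number of iterations with $\rho_k>\varepsilon\rho_1$ is at most*
$$3Nq\ln(2M)+6Nq\,\lceil\log_2\ln(1/\varepsilon)\rceil .\qquad\diamond$$

*Proof.* An $(N,T)$-thin set contains at most $N(1+\ln T/\ln w)$ numbers which pairwise differ by a factor of at least $w>1$. We apply this to the scales $9K\rho_k$.

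Call iteration $k$ *late* if $\phi(z^k)<2M\phi(\xi)$. A failing iteration is late. Each other late iteration has $\phi(\xi)\le\rho_{k+1}<2M\phi(\xi)$. So there are at most $2+\log_9(2M)\le\ln(2M)$ late iterations. For all remaining ones, (4.4) gives

$$(4.8)\qquad\rho_{k+1}\le\phi(z^k)\le2Me_k\,\rho_k .$$

With $w=9$, the number of iterations with $e_k>\eta_0$ is at most
$$N\big(1+2q\ln(2M)/\ln9\big)\le2Nq\ln(2M).$$
If an iteration makes a search and is not late, then $\phi(z^k)=\rho_k$, and (4.8) yields $e_k\ge1/(2M)>\eta_0$. This proves the first statement.

Next put $\eta_i=\eta_0^{2^i}$. If iteration $k$ is not late and $e_k\le\eta_i$, then (4.8) gives $\rho_{k+1}\le\sqrt{\eta_i}\,\rho_k$. Consider those among these iterations for which also $e_k>\eta_{i+1}=\eta_i^2$. Their scales pairwise differ by a factor of at least $\eta_i^{-1/2}$, and they lie in an $(N,\eta_i^{-2q})$-thin set. So their number is at most $N(1+4q)\le5Nq$, for each $i$.

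Let $I=\lceil\log_2\ln(1/\varepsilon)\rceil\ge1$. Then $\sqrt{\eta_I}\le\varepsilon$. Hence at most one iteration which is not late has both $e_k\le\eta_I$ and $\rho_k>\varepsilon\rho_1$. Adding the bounds for $i=0,\dots,I-1$ completes the proof. □

**Theorem 4.5.** *Let a definable family of functions $\phi$ as in (1.1) be given.*

*(i) For each $K$, the number of searches of ALG($K$) is bounded, uniformly over all members of the family, all starting points and all runs.*

*(ii) Let the structure be polynomially bounded. Then there is some $C$, depending only on the family, such that for all $K\ge1$ and $\varepsilon\in(0,\frac13]$, every run has at most*
$$C\ln(2K)\ \text{ searches}\qquad\text{and}\qquad C\,\big(\ln(2K)+\ln\ln(1/\varepsilon)\big)\ \text{ iterations with }\rho_k>\varepsilon\rho_1 .$$
*With the net search, it needs at most*

$$(4.9)\qquad C\,\big(K^n\ln(2K)+\ln\ln(1/\varepsilon)\big)$$

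*evaluations to produce a point $x\in x^1+\frac52K\phi(x^1)B$ such that*
$$\phi(x)\le\varepsilon\,\phi(x^1)\qquad\text{or}\qquad\operatorname{dist}(x,Z)>K\phi(x).\qquad\diamond$$

*Proof.* Corollary 3.2 holds for all members and all $\xi$. For (i), choose $q\ge1$ with $T(\eta_0)\le\eta_0^{-q}$ and apply the first part of Lemma 4.4.

For (ii), condition (4.7) holds with $N$ and $q$ depending only on the family, and $\ln(2M)=O(n\ln(2K))$. So Lemma 4.4 gives the first two bounds. A Newton phase needs at most $n+1$ evaluations, and a net search at most $(19K)^n$. This gives (4.9). In case of failure, (4.2) yields the second alternative. □

*Comments:*

(i) Consider all $\phi$ as in (1.1) whose graphs are described by sign conditions on a given number of polynomials of given degrees. They form one semialgebraic family, by (D1). So $C$ does not depend on the coefficients.

(ii) Theorem 4.5 does not assume calmness. Within the bound (4.9), the method either reaches the required accuracy or exhibits a point where (1.2) fails for $\kappa=K$.

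**Corollary 4.6.** *Let $S:\mathbb R^d\rightrightarrows\mathbb R^n$ have a closed semialgebraic graph containing $(p^0,x^0)$. Apply ALG($K$) with the net search to the function (1.3). Then $S$ is calm at $(p^0,x^0)$ if and only if, for some $K$, no run with $x^1$ near $x^0$ fails. In this case there is some $C$, independent of $x^1$, such that each of these runs*

- *makes at most $C$ searches,*
- *reaches some $\xi\in S(p^0)$, or converges to it with a Q-order greater than 1, and*
- *attains $\|x^k-\xi\|\le\frac52K\varepsilon\,\phi(x^1)$ after at most $C(1+\ln\ln(1/\varepsilon))$ projections onto $\operatorname{gph}S$, for each $\varepsilon\in(0,\frac13]$.* ◇

*Proof.* The function (1.3) is semialgebraic. Hence so is $e(\xi,\cdot)$, which tends to zero by Corollary 3.2. By Puiseux expansion, $e(\xi,r)=O(r^\alpha)$ for some $\alpha>0$. Now combine Remark 1(i), Lemma 4.1 and Theorems 4.3 and 4.5. □

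**Remark 3.** (*Unknown rank.*) Start with $K=1$. After each failure, restart from the current iterate with $2K$. Under calmness with rank $\kappa$ and for $x^1$ near $x^0$, a failure of the net search implies $K<\kappa$. So $K$ stays below $2\kappa$, and there are at most $1+\lceil\log_2\kappa\rceil$ runs. Theorem 4.5 applies to each of them, and Theorem 4.3(ii) to the last one. ◇

### 4.4 Fixed points and semidefinite programs

Let $R:\mathbb R^n\to\mathbb R^n$ be nonexpansive, and put
$$F(x)=\tfrac12(x-R(x)),\qquad\phi=\|F\| .$$
Under (1.2), the iteration $x^+=x-F(x)$ is known to converge linearly; see, e.g., [15]. It can therefore replace the net. The *fixed point search* makes $\lceil2\kappa^2\ln(9\kappa)\rceil$ such steps from $x^k$ and tests (4.1).

**Lemma 4.7.** *Let (1.2) hold on $x^1+7\kappa\phi(x^1)B$. Then ALG($2\kappa$) with the fixed point search does not fail. If $R$ is semismooth (strongly semismooth) at its fixed points, the run makes finitely many searches and is finite or converges Q-superlinearly (Q-quadratically).* ◇

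*Proof.* By Lemma 4.1, $\|x^k-x^1\|\le5\kappa\rho_1$. For $\zeta\in Z$, the parallelogram law gives
$$\|x^+-\zeta\|^2\le\|x-\zeta\|^2-\phi(x)^2 .$$
So the points of the search stay within the distance $2\operatorname{dist}(x^k,Z)\le2\kappa\rho_k$ of $x^k$. In particular, they satisfy (1.2). Each step then multiplies $\operatorname{dist}(\cdot,Z)^2$ by at most $1-\kappa^{-2}$. After $l$ steps,
$$\phi\le\operatorname{dist}(\cdot,Z)\le\exp(-l/(2\kappa^2))\,\kappa\rho_k .$$
This proves (4.1) with $K=2\kappa$. The rates follow from (1.4) and the proof of Theorem 4.3(ii). □

Now let $L\subset\mathbb S^m$ be a subspace, and let $P$ and $P^\perp$ be the projections onto $L$ and $L^\perp$. Consider the program
$$\min\ \langle U_0,X\rangle\quad s.t.\quad X\in X_0+L,\quad X\succeq0 .$$
Its Douglas–Rachford residual is

$$(4.10)\qquad F(W)=P^\perp(\Pi(W)-X_0)+P(W-\Pi(W)+U_0).$$

Put $X=\Pi(W)$ and $U=\Pi(W)-W$. Then $F(W)=0$ says that $X$ is feasible and that $U$ is a complementary dual slack in $U_0+L^\perp$. The map $R(W)=W-2F(W)$ equals $(P-P^\perp)(2\Pi(W)-W)$ plus a constant, so it is nonexpansive. An evaluation of $\phi=\|F\|$ needs one eigenvalue decomposition and polynomially many arithmetic operations.

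**Theorem 4.8.** *Let $\phi=\|F\|$ with $F$ from (4.10), and let (1.2) hold on $W^1+7\kappa\phi(W^1)B$. Start ALG($2\kappa$) with the fixed point search at $W^1$. Then the run ends at a solution or converges Q-quadratically to one. For $0<\varepsilon\le\frac13$, it reaches $\phi(W^k)\le\varepsilon\phi(W^1)$ after at most*
$$C\,m^3\Big(\big(m^2+\kappa^2\ln(2\kappa)\big)\ln(2\kappa)+\ln\ln(1/\varepsilon)\Big)$$
*evaluations, where $C$ is an absolute constant.* ◇

*Proof.* Here $n=m(m+1)/2$. By Lemma 4.7 the run does not fail, so $\xi\in Z$.

The map $F$ is the sum of an affine map and $(P^\perp-P)\Pi$, where $P^\perp-P$ is an isometry. So (1.4) and Lemma 3.3(i) give strong semismoothness at $\xi$, and hence the quadratic rate.

Let $\eta\le\eta_0$ and $\sigma=\eta/(18m^2)$. By (1.4) and Lemma 3.3(ii), $e(\xi,r)>\eta$ is possible only if $r\in[\sigma|\lambda|,|\lambda|/\sigma]$ for a nonzero eigenvalue $\lambda$ of $\xi$. Since $18m^2\le1/\eta_0$, we have $\sigma^{-2}\le\eta^{-4}$. Thus (4.7) holds with $N=m$ and $q=4$.

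As $\ln(2M)=O(m^2\ln(2\kappa))$, Lemma 4.4 gives $O(m^3\ln(2\kappa))$ searches and $O(m^3\ln(2\kappa)+m\ln\ln(1/\varepsilon))$ Newton phases. Each search needs $O(\kappa^2\ln(2\kappa))$ evaluations, and each phase needs $O(m^2)$. □

Apart from the error bound, the theorem assumes neither uniqueness nor nondegeneracy nor strict complementarity. Small nonzero eigenvalues of the solutions do not enter the estimate, except through $\kappa$.

## 5 Limits of local methods

A *deterministic local method* assigns to each $\phi$ a sequence of test points $y^1=0,y^2,\dots$ with the following property. If $\phi$ and $\psi$ coincide near the first $i$ test points of $\psi$, then their first $i+1$ test points agree. Such a method may use the values and all generalized derivatives at its test points, and it may know $\kappa$.

The next theorem applies the resisting oracle argument of [16] at successive scales.

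**Theorem 5.1.** *Let $\kappa>8$, and let $Q$ be an integer with $1\le Q<(\kappa/4-1)^n$. For every deterministic local method, there is a function $\phi$ as in (1.1) which has one zero, satisfies $\phi(0)=1$ and (1.2) on $\mathbb R^n$, and fulfills*

$$(5.1)\qquad\phi(y^i)\ge(2/\kappa)^j\qquad\text{for all } i\le(j+1)Q,\quad j=0,1,2,\dots$$

*If (5.1) is required only for $j\le J$, then $\phi$ can be taken from a semialgebraic family which depends only on $n$ and $J$.* ◇

*Proof.* Put $b=\kappa/2$, $r_j=b^{-j}$ and $w_0=0$. Once $w_0,\dots,w_j$ are chosen, define
$$A_j=w_j+b\,r_jB,\qquad h_j=r_j+\operatorname{dist}(\cdot,A_j),\qquad\phi_j=\min\{h_0,\dots,h_j\}.$$
Run the method on $\phi_j$. Choose $w_{j+1}\in w_j+(b-2)r_jB$ such that the ball $D_{j+1}=w_{j+1}+2r_jB$ contains none of the test points with indices $jQ+1,\dots,(j+1)Q$. This is possible by comparing volumes, since $2^nQ<(b-2)^n$.

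We have $A_{j+1}=w_{j+1}+r_jB\subset D_{j+1}\subset A_j$. Outside $D_{j+1}$, it follows that

$$(5.2)\qquad\operatorname{dist}(\cdot,A_{j+1})=r_j+\operatorname{dist}(\cdot,D_{j+1})\ge h_j .$$

Let $\phi=\inf_jh_j$. For $i>j$ we have $h_i\ge\operatorname{dist}(\cdot,A_{j+1})$. By (5.2), $\phi$ and all $\phi_i$ with $i\ge j$ therefore coincide with $\phi_j$ outside the closed ball $D_{j+1}$.

By induction on $j$, using locality and $D_{j+1}\subset D_j$, the first $(j+1)Q$ test points of $\phi_j$ lie outside $D_{j+1}$. They are therefore also the test points of $\phi$. Since $\phi_j\ge r_j$, this proves (5.1). It also gives $\phi(0)=h_0(0)=1$.

The balls $A_j$ have one common point $\xi$, and $\phi(\xi)=0$. For all $x$ and $j$,
$$\|x-\xi\|\le\operatorname{dist}(x,A_j)+2b\,r_j\le\kappa\,h_j(x).$$
So $Z=\{\xi\}$, and (1.2) holds.

For the last statement, take $\xi=w_{J+1}$ and $\phi=\min\{\phi_J,\|\cdot-\xi\|\}$. The same arguments apply for $j\le J$, because $\xi\in A_{j+1}$. These functions form a semialgebraic family with parameters $b,w_1,\dots,w_{J+1}$. □

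With $J=0$, the theorem shows that the power $K^n$ in (4.9) cannot be lowered. With growing $J$, it shows that $C$ must depend on the family. Without truncation, it shows that the semismoothness hypothesis in Theorem 4.3(ii) cannot simply be omitted.

For fixed $n$ and large $\kappa$, calm Lipschitz problems thus need at least of the order of $\kappa^n\ln(1/\varepsilon)/\ln\kappa$ evaluations. In each semialgebraic family, the order $\kappa^n\ln\kappa+\ln\ln(1/\varepsilon)$ suffices.
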